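\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\av}{av}

\title{Memory-Statistical Trade-off in Two-Sample Testing:\\ A Square-Root Law between Testing and Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric two-sample tests can detect differences that are too small to be estimated. Choi and Kim showed that a kernel test does so optimally over Sobolev balls with $n^{2d/(4s+d)}$ random Fourier features. This number is the square of the factor by which testing saves observations over estimation. We show that it reflects a law obeyed by every one-pass test. Any test that reads $n$ observations with $m$ bits of memory can be converted into a confidence set that uses $O(n\sqrt{m\log n}+nmB^2\log^2 n)$ observations and resolves every density difference of amplitude at most $B$ that the test detects. No structure is assumed of the test or of the differences. Consequently, for bounded densities, in every norm and under every star-shaped constraint on the difference, an $m$-bit test improves on the minimax estimation rate by a factor of at most $O(m^{1/4}\sqrt{\log n})$. Both bounds are sharp up to logarithms. The main step shows that, under an arbitrary sub-Gaussian prior, only a small fraction of a streaming algorithm's memory can carry information about the alternative.
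\end{abstract}

\tableofcontents

\section{Introduction}

A basic fact of nonparametric statistics is that testing can be easier than estimation \cite{ingster}. Estimating an $s$-smooth density on a $d$-dimensional cube to $L_2$ accuracy $\epsilon$ takes $n_{\rm est}\asymp\epsilon^{-2-d/s}$ observations, whereas a difference of that size between two densities can be detected from $n_{\rm test}\asymp\epsilon^{-2-d/(2s)}$. Tests based on the maximum mean discrepancy (MMD) \cite{gretton} realize this saving \cite{schrab}, but in their standard form they keep the whole sample.

Random Fourier features \cite{rahimi,zhao} replace the sample by a list of running sums. Choi and Kim \cite{choikim} proved that the resulting RFF-MMD test remains minimax rate optimal with $R\asymp n^{2d/(4s+d)}$ features. Our starting point is that, at $n=n_{\rm test}$, their choice can be written as
\begin{equation}\label{eq:square}
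R\asymp\epsilon^{-d/s}\asymp(n_{\rm est}/n_{\rm test})^2 .
\end{equation}
The right-hand side makes no reference to kernels, Fourier analysis or smoothness. It is meaningful for any metric and any class of distributions. We therefore ask whether every test must pay this price: does a $K$-fold saving over estimation always require storage of order $K^2$? An answer has to cover procedures that tune their features as they go, retain selected observations, or train a classifier online. It also has to cover classes for which no least favorable prior is known.

We prove that the law holds for all one-pass tests, up to logarithms and a second term that accounts for the amplitude of the alternatives. The second term is also necessary.

\subsection{Related work}

Research on scalable kernel tests has concentrated on running time. Sub-quadratic tests with optimal separation have been obtained, under various assumptions, from coresets \cite{ctt}, random features \cite{choikim}, Nystr\"om approximations \cite{chatalic} and fast kernel summation \cite{cps}. These results concern particular procedures and do not limit what other procedures can do.

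Lower bounds on memory are known for individual problems. For testing uniformity on $k$ symbols, Diakonikolas et al.\ \cite{dgkr} proved $mn\gtrsim k/\epsilon^2$, with a stronger bound in a restricted range of parameters. Li and Lyu \cite{lilyu} extended the former to several passes, and further algorithms appear in \cite{cy}. In our notation this bound reads $m\gtrsim n_{\rm est}/n$. The square in \eqref{eq:square} occurs in the two-party communication cost of discrete closeness testing \cite{amn}. High-dimensional testing problems in the one-pass model are studied in \cite{hd}. Without memory constraints, relations between $n_{\rm test}$ and $n_{\rm est}$ are known for standard smoothness classes \cite{gp} and for orthosymmetric Gaussian sequence models \cite{jp}. We know of no earlier form of \eqref{eq:square} that holds for general metrics and classes.

Our analysis belongs to the line of memory lower bounds for learning \cite{raz,grt}. From it we take the truncation of large posterior weights and the hypothesis that flat mixtures of targets have small bias. For labels with bias $B$, that method gave memory bounds proportional to $1/B$ \cite{gklr}. The conjectured $1/B^2$ dependence for noisy parity and related classes is the subject of two recent preprints \cite{lpn1,lpn2}, which are the closest in spirit to our Proposition~\ref{prop:info}. Those works aim at very large sample lower bounds for learning. For \eqref{eq:square} we need the dependence on $n$, $m$ and $B$ to be correct simultaneously, up to logarithms.

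\subsection{Our contributions}

\begin{itemize}
\item \textbf{From tests to confidence sets (Section~\ref{sec:main}).} Every $m$-bit test on $n$ observations yields a confidence set on about $n(\sqrt m+mB^2)$ observations that resolves all differences of amplitude at most $B$ detected by the test (Theorem~\ref{thm:main}).
\item \textbf{A lower bound for all sub-Gaussian priors (Section~\ref{sec:main}).} The conversion rests on a lower bound that assumes no independence or algebraic structure in the prior (Proposition~\ref{prop:info} and Theorem~\ref{thm:prior}).
\item \textbf{A fourth-root law for separation rates (Section~\ref{sec:opt}).} At equal sample sizes, testing beats estimation by at most $m^{1/4}\sqrt{\log n}$ in any norm, with no smallness condition on the alternatives (Corollary~\ref{cor:norm}). Minimax lower bounds for density estimation thus become memory lower bounds for testing.
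\item \textbf{Optimality (Section~\ref{sec:opt}).} For $s\ge d/4$, the feature count of Choi and Kim is, up to logarithms, the least storage of any rate-optimal one-pass test (Corollary~\ref{cor:sob}). The exponents in our general bounds cannot be improved (Proposition~\ref{prop:sharp}).
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:back} fixes the statistical and computational models. Section~\ref{sec:main} presents the conversion, Section~\ref{sec:opt} derives its consequences, and Section~\ref{sec:disc} discusses its limits. The proofs are in the appendix.

\section{Background}\label{sec:back}

\subsection{Two-sample problem}

Let $\mu$ be a probability measure on an arbitrary measurable space, with $L^2(\mu)$ separable. Densities, inner products $\langle\cdot,\cdot\rangle$ and norms are taken with respect to $\mu$. Let $\cD_M$ be the set of densities bounded by $M\ge2$. We observe independent i.i.d.\ samples $X_1,\dots,X_n\sim p$ and $\mathcal Y=(Y_1,\dots,Y_n)\sim q$, where $n\ge2$. A test $\Delta$ has \emph{level} $\alpha$ if it rejects with probability at most $\alpha$ whenever $p=q\in\cD_M$.

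As in \cite{choikim,schrab}, regularity is imposed on the difference of the densities. For a set of functions $\cS$, put
\[
\cC=\{(p,q)\in\cD_M\times\cD_M:\ p-q\in\cS\}.
\]
Given $D:\cS\to[0,\infty)$, typically a norm, the \emph{uniform separation} $\rho(\Delta,\beta,\cC,D)$ is the infimum of those $\epsilon>0$ for which $\Delta$ has power at least $1-\beta$ at every $(p,q)\in\cC$ with $D(p-q)\ge\epsilon$. We fix $\alpha,\beta>0$ with $\alpha+\beta<1$.

\subsection{Tests with bounded memory}

An \emph{$m$-bit test} draws a seed $\omega$ independently of the data, starts from a fixed state $S_0$, and computes
\[
S_t=F_t(S_{t-1},X_t;\omega,\mathcal Y)\in\{0,1\}^m\quad(1\le t\le n),\qquad \Delta=F(S_n;\omega,\mathcal Y).
\]
The maps $F_t$ and $F$ are arbitrary measurable functions. Running time, randomness and access to the second sample are free. The model therefore includes every procedure that reads both samples once, in a fixed interleaving, and keeps $m$ bits between observations. We assume $m\ge\log n$, which can be arranged by padding.

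\subsection{Random Fourier features}

The RFF-MMD statistic with frequencies $\omega_1,\dots,\omega_R$ is a function of the $2R$ sums
\[
\sum_{t}\{\cos(\omega_r^\top X_t)-\cos(\omega_r^\top Y_t)\},\qquad \sum_{t}\{\sin(\omega_r^\top X_t)-\sin(\omega_r^\top Y_t)\}.
\]
Storing them to polynomial precision takes $O(R\log n)$ bits. A fixed number of Monte Carlo permutations, drawn as part of the seed, changes this by a constant factor. Our results thus apply to RFF-MMD tests, and equally to tests built from any other features.

\section{From testing to estimation}\label{sec:main}

We first explain which priors a test with bounded memory cannot detect, and then obtain confidence sets by duality.

\subsection{Preliminaries and intuition}

Let $\pi_\Delta(\theta)$ be the rejection probability of $\Delta$ when $p=1+\theta$ and $q=1$. For $B\in(0,1]$ and $\gamma\in(0,1)$, the \emph{detection set} of the test is
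\[
\cA(\Delta,B,\gamma)=\Big\{\theta:\ \int\theta\,d\mu=0,\quad\|\theta\|_\infty\le B,\quad\pi_\Delta(\theta)-\pi_\Delta(0)\ge\gamma\Big\}.
\]

Informally, the argument runs as follows. If $N$ observations cannot resolve the differences in $\cA$, then $\cA$ supports a random function $\theta$ that is sub-Gaussian with variance parameter of order $1/N$. When the stream is drawn from $1+\theta$, each observation increases the Kullback--Leibler divergence of the state from its null law by at most $\E\|\E[\theta\mid S_{t-1}]\|_2^2$. This is of order $I/N$ if the state holds $I$ nats of information about $\theta$. Detection therefore requires $nI/N\gtrsim1$.

The obvious bound $I\lesssim m$ gives only $N\lesssim nm$. However, one running sum reveals about $n/N$ nats, and one stored observation reveals about $B^2$ nats. This suggests $I\lesssim m(n/N+B^2)$, which leads to $N\lesssim n(\sqrt m+mB^2)$. The difficulty is to show that no other use of the memory does better, for a prior about which nothing else is known.

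The next proposition does this. Write $L=\log(8n)$. A vector $g\in[0,e^{6I}]^J$ is \emph{flat} if $J^{-1}\sum_jg_j\le1$. Functions $\theta_1,\dots,\theta_J$ with $\int\theta_j\,d\mu=0$ and $|\theta_j|\le B\le 1$ form an \emph{$(I,\sigma)$-diffuse family} if $\log J\le15I$ and
\begin{equation}\label{eq:diffuse}
\Big\|\frac1J\sum_{j=1}^Jg_j\theta_j\Big\|_2\le\sigma\qquad\text{for every flat }g.
\end{equation}

\begin{proposition}\label{prop:info}
There is an absolute constant $C_0$ with the following property. Let $\theta_1,\dots,\theta_J$ be $(I,\sigma)$-diffuse, where
\begin{equation}\label{eq:Icond}
I\ge C_0\max\big\{L,\ \sqrt{mLn\sigma^2},\ mB^2L^2\big\}.
\end{equation}
Draw $j$ uniformly and then $X_1,\dots,X_n$ i.i.d.\ from $1+\theta_j$. For any deterministic $m$-bit updates $S_t=F_t(S_{t-1},X_t)$ and every $0\le t\le n$,
\[
\E\big\|\E[\theta_j\mid S_t]\big\|_2^2\le2\sigma^2+9ne^{-I}.
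\]
\end{proposition}

The proof, in Appendix~\ref{app:info}, follows a highly informative state backwards through the stream. Observations with small influence are handled by a martingale bound. An influential observation is absorbed into a test function with deliberately excessive weight, so that a potential decreases each time one occurs. This limits the number of influential observations that must be followed, and their combined effect is then shown to have square-root cancellation.

\subsection{Main results}

Proposition~\ref{prop:info} yields a lower bound for every sub-Gaussian prior.

\begin{theorem}\label{thm:prior}
For each $\gamma\in(0,1)$ there are $c_1,C_1>0$ such that the following holds for every $m$-bit test $\Delta$ and every $B\in(0,1]$. Set
\[
I=C_1\big(\sqrt{mL}+mB^2L^2\big),\qquad\lambda=\frac{c_1}{nI}.
\]
Then no probability measure on $\cA(\Delta,B,\gamma)$ satisfies
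\begin{equation}\label{eq:subg}
\E\exp\langle h,\theta\rangle\le\exp\big(I+\lambda\|h\|_2^2\big)\qquad\text{for all }h\in L^2(\mu).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:prior}. Its dual statement is our main result.

\begin{theorem}[Square-root law]\label{thm:main}
For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Let $\Delta$ be an $m$-bit test on $n$ observations, let $B,\tau\in(0,1]$, and let $N$ be an integer with
\begin{equation}\label{eq:N}
N\ge C_\gamma\,\tau^2M\,n\big(\sqrt{m\log n}+mB^2\log^2n\big).
\end{equation}
Then there is a confidence set $\widehat C\subseteq\cD_M$, computed from $N$ i.i.d.\ observations, such that
\begin{enumerate}
\item[(i)] $\PP_p(p\in\widehat C)\ge1-n^{-2}$ for every $p\in\cD_M$;
\item[(ii)] $\tau(q-q')\notin\cA(\Delta,B,\gamma)$ for all $q,q'\in\widehat C$, whatever the observations.
\end{enumerate}
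\end{theorem}

With $\tau=1$, no two members of the confidence set differ by a perturbation in the detection set. Smaller $\tau$ trades resolution for sample size. The constant does not depend on the dimension, the sample space or any entropy of the alternatives. The proof, in Appendix~\ref{app:main}, defines $\widehat C$ by comparing finitely many empirical moments with their population values.

\section{Optimal amount of memory}\label{sec:opt}

We now express Theorem~\ref{thm:main} in terms of separation rates and show that it is sharp.

\subsection{Uniform separation in a general metric}

Call $\cP\subseteq\cD_M$ \emph{$\epsilon$-estimable from $N$ observations} if some confidence set satisfies (i) and always has $D(q-q')\le\epsilon$ for all $q,q'\in\widehat C\cap\cP$. For $p\in\cP$, any element of $\widehat C\cap\cP$ then estimates $p$ within $\epsilon$, with probability at least $1-n^{-2}$.

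\begin{corollary}\label{cor:norm}
Let $\Delta$ be an $m$-bit level-$\alpha$ test with $\rho=\rho(\Delta,\beta,\cC,D)$, and let $\cP\subseteq\cD_M$ satisfy $\cP-\cP\subseteq\cS$. There is a constant $C=C(\alpha,\beta)$ for which the following hold.
\begin{enumerate}
\item[(a)] If $\|q-q'\|_\infty\le B\le1$ for all $q,q'\in\cP$, then $\cP$ is $\rho$-estimable from
$\lceil CMn(\sqrt{m\log n}+mB^2\log^2n)\rceil$ observations.
\item[(b)] If $t\theta\in\cS$ and $D(t\theta)=tD(\theta)$ for all $\theta\in\cS$ and $t\in[0,1]$, then $\cP$ is $\epsilon$-estimable from $n$ observations with
\[
\epsilon=CM\,m^{1/4}\sqrt{\log n}\;\rho .
\]
\end{enumerate}
\end{corollary}

Part (b) covers all $L_r$ distances and all integral probability metrics, under Sobolev, Besov, sparsity or low-rank constraints, or none. In each of these problems, a test with $n^{o(1)}$ bits of memory cannot improve on the exponent of the estimation rate.

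\subsection{Uniform separation in the $L_2$ metric}

Let $\mu$ be Lebesgue measure on a unit cube in $\mathbb R^d$. Let $\cS$ consist of the functions whose extension by zero lies in a Sobolev ball of order $s>0$ and fixed radius. The resulting class $\cC_{L_2}$ is the one studied in \cite{choikim}.

\begin{corollary}\label{cor:sob}
There is $c>0$, independent of $n$ and $m$, such that every $m$-bit level-$\alpha$ test satisfies
\[
\rho(\Delta,\beta,\cC_{L_2},\|\cdot\|_2)\ge c\min\Big\{\big(n\sqrt{m\log n}\big)^{-\frac{s}{2s+d}},\ \big(nm\log^2n\big)^{-\frac{s}{4s+d}}\Big\}.
\]
In particular, the minimax rate $n^{-2s/(4s+d)}$ requires
$m\gtrsim\min\{n^{2d/(4s+d)}/\log n,\ n/\log^2n\}$.
\end{corollary}

For $s\ge d/4$, this matches the number of features in \cite[Theorem~6]{choikim} up to logarithms. For $s<d/4$, where their bound gives no saving in time, every rate-optimal test needs nearly linear memory.

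The same metric shows that the general bounds are tight.

\begin{proposition}\label{prop:sharp}
There is $c=c(\alpha,\beta)>0$ such that the following holds. Let $n$ be even, $1\le k\le cn^2$, $M=2$, and let $\mu$ be uniform on $2k$ points. Some level-$\alpha$ test with $m\asymp\min\{k,n\}\log n$ bits has $L_2$ separation $O(k^{1/4}n^{-1/2})$ over all pairs in $\cD_2$. For this test:
\begin{enumerate}
\item[(a)] with $\tau=1$, $\gamma=1-\alpha-\beta$ and a suitable $B\asymp k^{1/4}n^{-1/2}$, the conclusions of Theorem~\ref{thm:main} require $N\gtrsim n\sqrt k$, while the right-hand side of \eqref{eq:N} is $O(n\sqrt k\log^3n)$;
\item[(b)] if $k\le n$ and $\cD_2$ is $\epsilon$-estimable from $n$ observations, then $\epsilon\gtrsim(m/\log n)^{1/4}\rho$.
\end{enumerate}
\end{proposition}

Up to logarithms, the first term of \eqref{eq:N} dominates when $k\le n$ and the second when $k\ge n$, so both are needed. The results of this section are proved in Appendices~\ref{app:norm}--\ref{app:sharp}.

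\section{Discussion}\label{sec:disc}

We have shown that, for bounded densities, the advantage of one-pass testing over estimation is limited by memory in a way that does not depend on the metric or the smoothness class. The RFF-MMD test lies on this limit over Sobolev balls with $s\ge d/4$.

Three restrictions remain. First, we treat one pass, since the divergence bound in Appendix~\ref{app:prior} needs each observation to be fresh. Whether $m$ can be replaced by memory times passes is open. Second, we use bounded densities and a constraint on $p-q$, which allow every difference to be placed around a common null. Classes that constrain $p$ and $q$ separately need a further argument. Third, the confidence set comes from a separation theorem, and we make no claim about the time or memory needed to compute it.

\begin{thebibliography}{99}\small
\bibitem{aclst} J. Acharya, C. Canonne, Y. Liu, Z. Sun and H. Tyagi. Interactive inference under information constraints. \emph{IEEE Trans. Inf. Theory}, 2022.
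\bibitem{amn} A. Andoni, T. Malkin and N. S. Nosatzki. Two party distribution testing: communication and security. \emph{ICALP}, 2019.
\bibitem{cy} C. Canonne and J. Q. Yang. Simpler distribution testing with little memory. arXiv:2311.01145.
\bibitem{chatalic} A. Chatalic, M. Letizia, N. Schreuder and L. Rosasco. A scalable Nystr\"om-based kernel two-sample test with permutations. arXiv:2502.13570.
\bibitem{choikim} I. Choi and I. Kim. Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976.
\bibitem{cps} I. Choi, S. Pandey and P. Sarkar. Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.
\bibitem{dgkr} I. Diakonikolas, T. Gouleakis, D. Kane and S. Rao. Communication and memory efficient testing of discrete distributions. \emph{COLT}, 2019.
\bibitem{ctt} C. Domingo-Enrich, R. Dwivedi and L. Mackey. Compress then test: powerful kernel testing in near-linear time. \emph{AISTATS}, 2023.
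\bibitem{gklr} S. Garg, P. Kothari, P. Liu and R. Raz. Memory-sample lower bounds for learning parity with noise. arXiv:2107.02320.
\bibitem{grt} S. Garg, R. Raz and A. Tal. Extractor-based time-space lower bounds for learning. \emph{STOC}, 2018.
\bibitem{gp} P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. \emph{IEEE Trans. Inf. Theory}, 2024.
\bibitem{gretton} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf and A. Smola. A kernel two-sample test. \emph{JMLR}, 2012.
\bibitem{hr} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. \emph{SODA}, 2016.
\bibitem{ingster} Yu. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. \emph{Theory Probab. Appl.}, 1987.
\bibitem{jp} Z. Jia and Y. Polyanskiy. Testing and estimation in orthosymmetric Gaussian sequence model. Preprint, 2025.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
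\bibitem{lilyu} Q. Li and X. Lyu. Multi-pass streaming lower bounds for uniformity testing. arXiv:2511.03960.
\bibitem{rahimi} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem{raz} R. Raz. A time-space lower bound for a large class of learning problems. \emph{FOCS}, 2017.
\bibitem{rv} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 2008.
\bibitem{schrab} A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj and A. Gretton. MMD aggregated two-sample test. \emph{JMLR}, 2023.
\bibitem{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{zhao} J. Zhao and D. Meng. FastMMD: ensemble of circular discrepancy for efficient two-sample test. \emph{Neural Comput.}, 2015.
\bibitem{lpn1} An optimal memory lower bound for learning parity with noise. arXiv:2612.49123.
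\bibitem{lpn2} Sample--memory tradeoffs for one-pass learning with noisy labels. arXiv:2612.50783.
\bibitem{hd} Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
\end{thebibliography}

\appendix

\section{Technical lemmas}

The first lemma is the standard consequence of symmetrization and the contraction principle \cite[Lemma~6.3 and Theorem~4.12]{lt}.

\begin{lemma}\label{lem:contr}
Let $\theta,\theta_1,\dots,\theta_J$ be i.i.d.\ in the unit ball of a separable Hilbert space, and let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. Then
\[
\E\sup_{\|h\|\le1}\Big|\frac1J\sum_j\varphi(\langle h,\theta_j\rangle)-\E\varphi(\langle h,\theta\rangle)\Big|\le\frac4{\sqrt J}.
\]
\end{lemma}

The next lemma controls every subset of the sample at once. Its proof, in Appendix~\ref{app:spread}, uses Maurey's empirical method as in the analysis of restricted isometries \cite{rv,hr}.

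\begin{lemma}\label{lem:spread}
Let $\theta_1,\dots,\theta_J$ be $(I,\sigma)$-diffuse with $I\ge L$, and write $\theta_g=J^{-1}\sum_jg_j\theta_j$. Let $X_1,\dots,X_n$ be i.i.d.\ from $\mu$. With probability at least $1-e^{-6I}$, every flat $g$ with $J^{-1}\sum_jg_j=1$ and every $T\subseteq\{1,\dots,n\}$ satisfy
\[
\sum_{i\in T}|\theta_g(X_i)|\le56\sqrt{|T|\,(n\sigma^2+B^2LI)}.
\]
\end{lemma}

The last lemma is Assouad's bound in the form we need. It is proved in Appendix~\ref{app:assouad}.

\begin{lemma}\label{lem:assouad}
Let $\psi_1,\dots,\psi_k$ have disjoint supports, mean zero, $|\psi_\nu|\le1$ and $\|\psi_\nu\|_2^2=b^2/k>0$. For $0<\epsilon\le1/2$, let $\cP_\epsilon=\{1+\epsilon\sum_\nu a_\nu\psi_\nu:a\in\{0,1\}^k\}$. Suppose that a confidence set based on $N$ observations has coverage at least $3/4$ on $\cP_\epsilon$, and that its intersection with $\cP_\epsilon$ always has $L_2$ diameter at most $b\epsilon/4$. Then $N>k/(16\epsilon^2)$.
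\end{lemma}

\section{Proofs}

\paragraph{Notation and terminology.} Products and minima of vectors in $\mathbb R^J$ are coordinatewise, $\av(g)=J^{-1}\sum_jg_j$, and $v(x)=(\theta_j(x))_{j\le J}$. Thus \eqref{eq:diffuse} says that, for flat $g$ and $X\sim\mu$, the centered variable $\av(gv(X))$ has variance at most $\sigma^2$. We write $\PP_0$ and $\PP_j$ for the laws of i.i.d.\ streams with densities $1$ and $1+\theta_j$, and $\bar\PP$ for the joint law of a uniform index $j$ and a stream from $\PP_j$. States of $\PP_0$-probability zero have probability zero under all these laws and are ignored.

\subsection{Proof of Proposition~\ref{prop:info}}\label{app:info}

Suppose first that $I\ge m$. If $\bar\PP(S_t=z)\ge e^{-2I}$, then $g_j=\PP_j(S_t=z)/\bar\PP(S_t=z)$ is flat, so the posterior mean given $S_t=z$ has norm at most $\sigma$. The other states have total probability at most $2^me^{-2I}\le e^{-I}$, and every posterior mean has norm at most $1$. This proves the claim in this case.

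From now on let $I<m$, and put
\[
r=\lceil m/L\rceil,\qquad u=\frac{I}{160m},\qquad\kappa=2560L .
\]
Condition \eqref{eq:Icond} gives $m\ge L$, hence $r\le2m/L$, and also $B^2L^2\le1/C_0$. For a sufficiently large absolute constant $C_0$, it therefore implies
\begin{equation}\label{eq:params}
I\ge\max\{8,L\},\qquad\kappa B\le\frac12,\qquad\frac{n\sigma^2}{u}\le\frac I{16},\qquad56\sqrt{r(n\sigma^2+B^2LI)}\le\frac I{4\kappa}.
\end{equation}

\subsubsection*{Truncated likelihood ratios}

Let $\ell_0=\tilde\ell_0=1\in\mathbb R^J$, and define recursively
\[
\tilde\ell_t=\E_0\big[\ell_{t-1}(1+v(X_t))\mid S_t\big],\qquad A_t=\{j:\tilde\ell_{t,j}>e^I\},\qquad\ell_t=\tilde\ell_t\one_{A_t^c}.
\]
These are functions of $S_t$, with $0\le\ell_t\le e^I$ and $\ell_t\le\tilde\ell_t\le2e^I$. Call $j$ \emph{alive at $t$} if $j\notin A_1\cup\dots\cup A_t$. Induction on $t$ gives
\begin{equation}\label{eq:alive}
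\begin{aligned}
\PP_j(S_t=z,\ j\text{ alive at }t-1)&=\PP_0(S_t=z)\,\tilde\ell_{t,j}(z),\\
\PP_j(S_t=z,\ j\text{ alive at }t)&=\PP_0(S_t=z)\,\ell_{t,j}(z).
\end{aligned}
\end{equation}
Let $\mathcal B_t$ be the event $|A_t|\ge e^{-2I}J$. We will show that
\begin{equation}\label{eq:claim}
\PP_0(\mathcal B_t)\le e^{-2I}\qquad(1\le t\le n).
\end{equation}

Assume this for the moment. By \eqref{eq:alive}, the $\bar\PP$-probability that the true index ceases to be alive at time $t$ equals
\[
\E_0\av(\tilde\ell_t\one_{A_t})\le2e^I\{e^{-2I}+\PP_0(\mathcal B_t)\}\le4e^{-I}.
\]
So it is alive at $t$ with probability at least $1-4ne^{-I}$. The states with $\bar\PP(S_t=z)<e^{-I}\PP_0(S_t=z)$ have total $\bar\PP$-probability at most $e^{-I}$. For any other state, the vector
\[
g_j=\frac{\PP_j(S_t=z,\ j\text{ alive at }t)}{\bar\PP(S_t=z)}\le e^{2I}
\]
is flat. Hence $\|\E[\theta_j\mid S_t=z]\|_2\le\sigma+\bar\PP(j\text{ not alive at }t\mid S_t=z)$. Squaring and averaging gives the bound $2\sigma^2+8ne^{-I}+e^{-I}$, as required.

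It remains to prove \eqref{eq:claim}. We fix $t$ and work under $\PP_0$.

\subsubsection*{A backward process}

On $\mathcal B_t$, let $a=|A_t|/J$, $G_t=a^{-1}\one_{A_t}$ and $w_t=1$. For $i=t,t-1,\dots,1$, define
\begin{equation}\label{eq:xi}
\xi_i=\frac{\av(G_i\ell_{i-1}v(X_i))}{1+\av(G_i\ell_{i-1})}\in[-B,B].
\end{equation}
Step $i$ is \emph{ordinary} if $|\xi_i|\le u$, and then $G_{i-1}=G_i$. Otherwise it is \emph{exceptional}, and with $\varsigma_i=\operatorname{sign}(\xi_i)$ we set
\begin{equation}\label{eq:update}
G_i'=G_i\,(1+\kappa\varsigma_iv(X_i)),\qquad G_{i-1}=\min\{G_i',\ a^{-1}e^{I/4}\}.
\end{equation}
In both cases let
\[
w_{i-1}=w_i\,\frac{1+\av\big(G_i\ell_{i-1}(1+v(X_i))\big)}{1+\av(G_{i-1}\ell_{i-1})}.
\]
Since $\kappa B\le1/2$, each $G_i$ is nonnegative. It is supported on $A_t$ and bounded by $a^{-1}e^{I/4}$, so
\begin{equation}\label{eq:Gbounds}
G_i\le e^{9I/4},\qquad\av(G_i)\le e^{I/4}.
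\end{equation}
At an ordinary step, $w_{i-1}/w_i=1+\xi_i$. At an exceptional step,
\begin{equation}\label{eq:ratio}
\frac{w_{i-1}}{w_i}=\frac{1+\xi_i}{1+\kappa|\xi_i|}\,Q_i,\qquad Q_i=\frac{1+\av(G_i'\ell_{i-1})}{1+\av(G_{i-1}\ell_{i-1})}.
\end{equation}
Here $Q_i\le3/2$ because $G_{i-1}\ge\frac23G_i'$. Thus $0<w_{i-1}\le2w_i$ at every step.

Let $\mathcal G_i$ be the $\sigma$-field generated by $(S_i,X_{i+1},\dots,X_t)$. These $\sigma$-fields grow as $i$ decreases, they all contain $\mathcal B_t$, and $(G_i,w_i)$ is $\mathcal G_i$-measurable. Independence of the observations gives $\E_0[\ell_{i-1}(1+v(X_i))\mid\mathcal G_i]=\tilde\ell_i$. Therefore the potential $\Psi_i=w_i\{1+\av(G_i\tilde\ell_i)\}$ satisfies, on $\mathcal B_t$,
\[
\Psi_i=\E_0\big[w_{i-1}\{1+\av(G_{i-1}\ell_{i-1})\}\mid\mathcal G_i\big]\le\E_0[\Psi_{i-1}\mid\mathcal G_i].
\]
Moreover $\Psi_t>e^I$ by the definition of $A_t$.

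Let $i^*$ be the largest $i$ such that $i=0$, or $w_i>e^{I/4}$, or $r$ of the steps $i+1,\dots,t$ are exceptional. This is a stopping time for the backward process, so
\begin{equation}\label{eq:stop}
e^I\,\PP_0(\mathcal B_t)\le\E_0[\Psi_{i^*}\one_{\mathcal B_t}].
\end{equation}
We always have $w_{i^*}\le2e^{I/4}$ and, by \eqref{eq:Gbounds}, $1+\av(G_i\tilde\ell_i)\le3e^{13I/4}$. Hence
\begin{equation}\label{eq:crude}
\Psi_{i^*}\le6e^{7I/2}.
\end{equation}

\subsubsection*{Upper bound for the ordinary steps}

A \emph{record} consists of a state $z$ with $|A_t(z)|\ge e^{-2I}J$, an index $0\le i_0<t$, a set $T\subseteq\{i_0+1,\dots,t\}$ with $|T|\le r$, and signs $(\varsigma_i)_{i\in T}$. There are at most $2^mn(2n+1)^r\le e^{4m}$ records.

Fix a record. Define vectors $G_i$ by starting from $A_t(z)$ and applying \eqref{eq:update} exactly at the steps in $T$, with the prescribed signs. Define $\xi_i$ from these vectors by \eqref{eq:xi}. The vectors $G_i$ now depend only on $(X_k)_{k\in T}$, and $G_i\ell_{i-1}/\{1+\av(G_i\ell_{i-1})\}$ is flat by \eqref{eq:Gbounds}. Hence, for $i\notin T$, conditionally on $(X_k)_{k\in T}$ and $X_1,\dots,X_{i-1}$, the variable $\xi_i$ has mean zero and variance at most $\sigma^2$.

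For every real $y$ we have $\exp(y\one\{|y|\le1\})\le1+y+y^2$. Successive conditioning, forwards in time, gives
\[
\E_0\exp\Big(\frac1u\sum_{i_0<i\le t,\ i\notin T}\xi_i\one\{|\xi_i|\le u\}\Big)\le\exp(n\sigma^2/u^2).
\]
By Markov's inequality and \eqref{eq:params}, the sum is at most $10mu+n\sigma^2/u\le I/8$, except with probability $e^{-10m}$. Let $E_1$ be the event that this bound holds for all records. Then $\PP_0(E_1^c)\le e^{-6m}\le e^{-6I}$. The actual process, run down to $i^*$, coincides with the process of its own record. So on $\mathcal B_t\cap E_1$, the ordinary steps contribute a factor of at most $e^{I/8}$ to $w_{i^*}$.

\subsubsection*{Upper bound for the exceptional steps}

Let $E_2$ be the event of Lemma~\ref{lem:spread}. On $E_2$, for every $T$ with $|T|\le r$ and all signs, the set
\begin{equation}\label{eq:few}
\Big\{j:\ \sum_{i\in T}\varsigma_i\theta_j(X_i)>\frac I{4\kappa}\Big\}
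\end{equation}
has fewer than $e^{-6I}J$ elements. Otherwise its indicator, scaled to have average one, would be a flat $g$ with $\sum_{i\in T}|\theta_g(X_i)|>I/(4\kappa)$, contrary to \eqref{eq:params}.

Consider the first step at which the minimum in \eqref{eq:update} reduces a given coordinate $j$. The product of $1+\kappa\varsigma_i\theta_j(X_i)$ over the exceptional steps so far exceeds $e^{I/4}$, so $j$ belongs to the set \eqref{eq:few} for those steps. At most $n$ such sets arise before the process stops. Hence at most a fraction $ne^{-6I}$ of the coordinates is ever reduced, and at each exceptional step $i>i^*$,
\[
Q_i\le1+\av\big((G_i'-G_{i-1})\ell_{i-1}\big)\le1+ne^{-6I}e^{9I/4}e^I\le1+\frac1n .
\]
Since $u<|\xi_i|\le1/(2\kappa)$, we also have
\[
\log\frac{1+\xi_i}{1+\kappa|\xi_i|}\le|\xi_i|-\frac{\kappa|\xi_i|}2\le-\frac{\kappa u}4=-\frac{4LI}m .
\]

\subsubsection*{Completing the proof of \eqref{eq:claim}}

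Let $r^*$ be the number of exceptional steps among $i^*+1,\dots,t$. On $\mathcal B_t\cap E_1\cap E_2$, the preceding bounds and \eqref{eq:ratio} give
\[
w_{i^*}\le\exp(I/8+1-4LIr^*/m)\le\exp(I/4-4LIr^*/m).
\]
The process therefore stopped because $r^*=r$ or $i^*=0$. In the first case, $\Psi_{i^*}\le e^{I/4-4I}\cdot3e^{13I/4}\le1$. In the second, $\tilde\ell_0=1$ and \eqref{eq:Gbounds} give $\Psi_0\le2e^{I/2}$. Either way $\Psi_{i^*}\le e^I/2$. Combining this with \eqref{eq:stop} and \eqref{eq:crude},
\[
e^I\PP_0(\mathcal B_t)\le\tfrac12e^I\PP_0(\mathcal B_t)+6e^{7I/2}\cdot2e^{-6I}.
\]
Thus $\PP_0(\mathcal B_t)\le24e^{-7I/2}\le e^{-2I}$. \qed

\subsection{Proof of Theorem~\ref{thm:prior}}\label{app:prior}

Take $c_1=\gamma^2/400$. Since $m\ge\log n\ge L/4$, we have $I\ge C_1L/2$. We may therefore choose $C_1\ge2C_0$, depending only on $\gamma$, so that
\begin{equation}\label{eq:C1}
4e^{-I}\le\sqrt{c_1/n},\qquad9n^2e^{-I}\le\gamma^2/2 .
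\end{equation}
Suppose that a random element $\theta$ of $\cA=\cA(\Delta,B,\gamma)$ satisfies \eqref{eq:subg}.

\subsubsection*{Constructing a diffuse family}

Put $\eta=\sqrt{I/\lambda}$ and $b=8\sqrt{\lambda I}$. For $\|h\|_2\le1$, the inequality $y_+\le e^{\eta y}/\eta$ gives
\[
\E(\langle h,\theta\rangle-b)_+\le\eta^{-1}e^{I+\lambda\eta^2-\eta b}\le\sqrt{\lambda I}\,e^{-6I}.
\]
Let $J=\lceil e^{14I}\rceil$. By Lemma~\ref{lem:contr}, there exist $\theta_1,\dots,\theta_J\in\cA$ with
\[
\sup_{\|h\|_2\le1}\frac1J\sum_j(\langle h,\theta_j\rangle-b)_+\le\sqrt{\lambda I}\,e^{-6I}+4e^{-7I}.
\]
For flat $g$ and $\|h\|_2\le1$, it follows that
\[
\frac1J\sum_jg_j\langle h,\theta_j\rangle\le b+\frac{e^{6I}}J\sum_j(\langle h,\theta_j\rangle-b)_+\le9\sqrt{\lambda I}+4e^{-I}\le10\sqrt{c_1/n}.
\]
So the family is $(I,\sigma)$-diffuse with $n\sigma^2=\gamma^2/4$, and \eqref{eq:Icond} holds.

\subsubsection*{Upper bound for the power}

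We use the standard chain-rule argument for sequential protocols; see, for example, \cite{aclst}. Fix the seed and the second sample, which makes the updates deterministic. Let $K_t$ be the Kullback--Leibler divergence of the law of $S_t$ under $\bar\PP$ from its law under $\PP_0$. Under $\bar\PP$, the conditional density of $X_t$ given $S_{t-1}$ is $1+\E[\theta_j\mid S_{t-1}]$. Data processing, the chain rule and the bound of the divergence by $\chi^2$ give
\[
K_t\le K_{t-1}+\E\big\|\E[\theta_j\mid S_{t-1}]\big\|_2^2 .
\]
Proposition~\ref{prop:info} and \eqref{eq:C1} yield $K_n\le2n\sigma^2+9n^2e^{-I}\le\gamma^2$. By Pinsker's inequality, the two laws of $S_n$ are within $\gamma/\sqrt2$ in total variation. The seed and the second sample have the same law in both cases and are independent of the first sample. Averaging over them gives
\[
\frac1J\sum_j\{\pi_\Delta(\theta_j)-\pi_\Delta(0)\}\le\gamma/\sqrt2 ,
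\]
which contradicts $\theta_1,\dots,\theta_J\in\cA$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $I$ and $\lambda$ be as in Appendix~\ref{app:prior}, and choose $C_\gamma$ so that \eqref{eq:N} implies $\lambda/\tau^2\ge8M/N$. If $\cA=\cA(\Delta,B,\gamma)$ is empty, take $\widehat C=\cD_M$. Assume it is not.

\subsubsection*{A finite certificate}

The mean-zero functions bounded by $B$ form a closed, bounded, convex subset of $L^2(\mu)$, which is therefore weakly compact and metrizable. On this set, $\pi_\Delta(\theta)=\int\phi\,(1+\theta)^{\otimes n}d\mu^{\otimes n}$ for a fixed function $0\le\phi\le1$. If $\theta_k\to\theta$ weakly, then $(1+\theta_k)^{\otimes n}\to(1+\theta)^{\otimes n}$ weakly, because the sequence is bounded and product functions span a dense subspace. So $\pi_\Delta$ is weakly continuous and $\cA$ is weakly compact.

In the space of weakly continuous functions on $\cA$, let $\mathcal K$ be the convex hull of the functions $\theta\mapsto\exp(\langle h,\theta\rangle-\lambda\|h\|_2^2)$, $h\in L^2(\mu)$. Let $\mathcal O$ be the open convex set of functions that exceed $e^I$ everywhere.

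If $\mathcal K$ and $\mathcal O$ were disjoint, the Hahn--Banach and Riesz theorems would give a nonzero signed measure $\nu$ on $\cA$ with $\int F\,d\nu\le\int F'\,d\nu$ for all $F\in\mathcal K$ and $F'\in\mathcal O$. Since $\mathcal O$ is stable under adding nonnegative functions, $\nu$ would be positive, and we could normalize it. The infimum over $\mathcal O$ is then $e^I$, so $\nu$ would satisfy \eqref{eq:subg}. Weak and norm Borel sets coincide by separability, so this contradicts Theorem~\ref{thm:prior}.

Hence there are finitely many $h_k\in L^2(\mu)$ and weights $c_k\ge0$ with $\sum_kc_k=1$ such that
\begin{equation}\label{eq:cert}
\sum_kc_k\exp\big(\langle h_k,\theta\rangle-\lambda\|h_k\|_2^2\big)>e^I\qquad\text{for all }\theta\in\cA .
\end{equation}

\subsubsection*{Constructing the confidence set}

Put $f_k=\tau h_k$, $\bar f_k=f_k\one\{|f_k|\le N/4\}$ and $V_k=4M\|f_k\|_2^2/N$. Given observations $Z_1,\dots,Z_N$, define
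\[
U_k(q)=\frac1N\sum_{i=1}^N\bar f_k(Z_i)-\langle\bar f_k,q\rangle,\qquad W(q)=\sum_kc_ke^{-V_k}\cosh(2U_k(q)),
\]
and let $\widehat C=\{q\in\cD_M:W(q)\le e^I/2\}$.

Under $p\in\cD_M$, the variable $2U_k(p)$ is a sum of $N$ independent centered terms, each bounded by $1$ and of variance at most $V_k/N$. Since $e^y\le1+y+y^2$ on $[-1,1]$, we get $\E_pe^{\pm2U_k(p)}\le e^{V_k}$ and $\E_pW(p)\le1$. Markov's inequality and \eqref{eq:C1} give $\PP_p(p\notin\widehat C)\le2e^{-I}\le n^{-2}$, which is (i).

Now let $q,q'\in\cD_M$ with $\tau(q-q')\in\cA$. We have $\lambda\|h_k\|_2^2\ge2V_k$. Also, since $|q-q'|\le M$,
\[
|\langle f_k-\bar f_k,q-q'\rangle|\le M\int|f_k|\one\{|f_k|>N/4\}\,d\mu\le V_k .
\]
Finally, $\langle\bar f_k,q-q'\rangle=U_k(q')-U_k(q)$ and $e^{x-y}\le\cosh(2x)+\cosh(2y)$. Substituting into \eqref{eq:cert},
\[
e^I<\sum_kc_ke^{-V_k}e^{U_k(q')-U_k(q)}\le W(q)+W(q').
\]
So $q$ and $q'$ cannot both belong to $\widehat C$, which is (ii). \qed

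\subsection{Proof of Corollary~\ref{cor:norm}}\label{app:norm}

Let $\gamma=1-\alpha-\beta$. If $\theta\in\cS$ has mean zero and $\|\theta\|_\infty\le B\le1$, then $(1+\theta,1)\in\cC$. If in addition $D(\theta)>\rho$, then $\pi_\Delta(\theta)\ge1-\beta$ and $\pi_\Delta(0)\le\alpha$, so $\theta\in\cA(\Delta,B,\gamma)$. Part (a) now follows from Theorem~\ref{thm:main} with $\tau=1$.

For (b), take $\tau=c/(Mm^{1/4}\sqrt{\log n})$ and $B=\tau M$. The right-hand side of \eqref{eq:N} equals $C_\gamma nM^{-1}(c^2/\sqrt{\log n}+c^4)$. For small $c=c(\gamma)$, this is at most $n$, and $B\le1$. Apply Theorem~\ref{thm:main} with $N=n$. For $q,q'\in\widehat C\cap\cP$, the function $\tau(q-q')$ lies in $\cS$, is bounded by $B$, and is not in $\cA$. Hence $\tau D(q-q')\le\rho$. \qed

\subsection{Proof of Corollary~\ref{cor:sob}}

Take the cube to be $[0,1]^d$. Fix a smooth $\psi$ with compact support in $(0,1)^d$, mean zero and $\|\psi\|_\infty=1$, and put $b=\|\psi\|_2$. For an integer $K\ge1$, the $k=K^d$ functions $\psi_\nu(x)=\psi(Kx-\nu)$, $\nu\in\{0,\dots,K-1\}^d$, satisfy the assumptions of Lemma~\ref{lem:assouad}.

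If $|a_\nu|\le1$, the Sobolev norm of $\sum_\nu a_\nu\psi_\nu$ is $O(K^s)$. For integer $s$ this follows from the disjoint supports, and for other $s$ from H\"older's inequality on the Fourier side. Hence $\cP_\epsilon-\cP_\epsilon\subseteq\cS$ for $\epsilon=\epsilon_K=c_2K^{-s}$, where $c_2\le1/2$ is a small constant. These differences are bounded by $\epsilon$.

If $\rho\le b\epsilon/4$, then Corollary~\ref{cor:norm}(a) and Lemma~\ref{lem:assouad} give
\[
\epsilon^{-2-d/s}\asymp k/\epsilon^2\lesssim n\sqrt{m\log n}+nm\epsilon^2\log^2n .
\]
This is impossible when $\epsilon\le c_3\epsilon^*$, where $\epsilon^*$ is the minimum in the statement and $c_3$ is a small constant. Choose the least $K$ with $\epsilon_K\le c_3\epsilon^*$. Since $\epsilon_{K+1}\ge2^{-s}\epsilon_K$ and $\epsilon^*$ is bounded, we obtain $\rho>b\epsilon_K/4\gtrsim\epsilon^*$. The final assertion follows by solving $\epsilon^*\lesssim n^{-2s/(4s+d)}$ for $m$. \qed

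\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $e_x=2k\one_{\{x\}}$, so that $\langle e_x,h\rangle=h(x)$. Put $H=\frac2n\sum_{i\le n/2}(e_{X_i}-e_{Y_i})$, and define $H'$ in the same way from the remaining observations. For $p,q\in\cD_2$, the vectors $H$ and $H'$ are independent with mean $\theta=p-q$, and their common covariance operator $\Sigma$ has norm at most $8/n$. Therefore
\[
\E\langle H,H'\rangle=\|\theta\|_2^2,\qquad\operatorname{Var}\langle H,H'\rangle=2\langle\theta,\Sigma\theta\rangle+\operatorname{tr}\Sigma^2\le\frac{16\|\theta\|_2^2}n+\frac{128k}{n^2}.
\]
By Chebyshev's inequality, rejecting when $\langle H,H'\rangle>\sqrt{128k/\alpha}/n$ has level $\alpha$ and separation $\rho\le C_2k^{1/4}n^{-1/2}$, with $C_2=C_2(\alpha,\beta)$. The test can store four histograms or the samples themselves, so $m\asymp\min\{k,n\}\log n$ bits suffice.

We apply Lemma~\ref{lem:assouad} with $\psi_\nu=\one_{\{2\nu\}}-\one_{\{2\nu-1\}}$, for which $b=1$.

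For (a), let $B=\epsilon=4C_2k^{1/4}n^{-1/2}$, which is at most $1/2$ when $c$ is small. Every difference in $\cP_\epsilon-\cP_\epsilon$ of norm greater than $\epsilon/4$ lies in the detection set. Hence (i) and (ii) force $N>k/(16\epsilon^2)\asymp n\sqrt k$. On the other hand, $\sqrt{m\log n}\lesssim\sqrt k\log n$ and $mB^2\log^2n\lesssim\sqrt k\log^3n$.

For (b), apply the lemma with $N=n$ and amplitude $\frac14\sqrt{k/n}$. It shows that any accuracy attainable from $n$ observations exceeds $\frac1{16}\sqrt{k/n}\gtrsim k^{1/4}\rho$, and here $k\asymp m/\log n$. \qed

\subsection{Proof of Lemma~\ref{lem:spread}}\label{app:spread}

Put $V=n\sigma^2+B^2LI$ and $y_k=28\sqrt{V/k}$ for $1\le k\le n$. It suffices to show that, with the stated probability, fewer than $k$ indices $i$ satisfy $|\theta_g(X_i)|>y_k$, for all $k$ and $g$. The $k$th largest value is then at most $y_k$, and $\sum_{k\le|T|}y_k\le56\sqrt{|T|V}$.

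Fix $k$ and write $y=y_k$. There is nothing to prove if $y\ge B$. Otherwise let $\ell=\lceil32B^2L/y^2\rceil\le33B^2L/y^2$, and consider the at most $e^{15\ell I}$ averages $f=\ell^{-1}(\theta_{j_1}+\dots+\theta_{j_\ell})$. A binomial variable $Z$ satisfies $\E e^Z\le e^{2\E Z}$. So, for each $f$,
\begin{equation}\label{eq:count}
\#\{i:|f(X_i)|>y/2\}\le2n\mu(|f|>y/2)+22\ell I,
\end{equation}
except with probability $e^{-22\ell I}$. By a union bound, \eqref{eq:count} holds for all $f$ and $k$, except with probability $ne^{-7I}\le e^{-6I}$. Fix a sample for which it does.

Given $g$, draw $j_1,\dots,j_\ell$ independently with probabilities $g_j/J$. By Hoeffding's inequality, each point $x$ lies in $F=\{|f-\theta_g|>y/4\}$ with probability at most $2\exp\{-\ell y^2/(32B^2)\}\le1/(4n)$. The expectation of $\#\{i:X_i\in F\}+n\mu(F)$ is thus at most $1/2$. Hence some $f$ has $n\mu(F)\le1/2$ and no $X_i$ in $F$. For this $f$, \eqref{eq:count}, \eqref{eq:diffuse} and Chebyshev's inequality give
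\[
\#\{i:|\theta_g(X_i)|>y\}\le2n\mu(|\theta_g|>y/4)+1+22\ell I\le\frac{32n\sigma^2+759B^2LI}{y^2}<k .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:assouad}}\label{app:assouad}

Let $\hat a$ index the first member of $\cP_\epsilon$ that lies in the confidence set, and let $\hat a=0$ if there is none. The squared $L_2$ distance between two members of $\cP_\epsilon$ is $\epsilon^2b^2/k$ times the Hamming distance between their indices. The expected Hamming error of $\hat a$ is therefore at most $k/16+k/4=5k/16$.

Disjointness of the supports gives $b\le1$, and all the densities are at least $1/2$. Neighboring members of $\cP_\epsilon$ thus have $\chi^2$ divergence at most $2\epsilon^2/k$. If $N\le k/(16\epsilon^2)$, Pinsker's inequality bounds the total variation distance between their $N$-fold products by $1/4$. Assouad's lemma \cite[Theorem~2.12]{tsybakov} states that if neighboring laws are within $\delta$ in total variation, then every estimator has worst-case expected Hamming error at least $(k/2)(1-\delta)$. This gives $3k/8>5k/16$, a contradiction. \qed

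\end{document}
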